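\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\normal}{\mathbf{n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\begin{center}
\Large\textbf{A sharp Gibbs approximation for\\ planar reflected Brownian motion with drift}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider Brownian motion with a drift $\mu$, not necessarily a gradient, reflected in a planar domain $D$ with $k$ holes. Let $g$ be its stationary density and $\nabla U$ the gradient part of $\mu$. We prove that the oscillation of $\log g-2U$ is at most $\frac2\pi\int_D\|\mu\|^2+2k\kappa$, where $\kappa$ measures the circulation of $\mu$ around the holes. The drift need not be small. The constants $2/\pi$ and $2k$ do not depend on the shape of $D$, and both are optimal. The inequality locates the level sets of $g$, which in ecology model the core areas of an animal. It also settles the existence of a stationary density for bounded drifts in bounded, finitely connected domains with arbitrary boundary: there is one if and only if $e^{2U}$ is integrable. Examples show that a linear drift can fail this test, and that the test is not valid with infinitely many holes.
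\end{abstract}

\section{Introduction}

Let $g$ be the stationary density of a reflected Brownian motion with drift (RBMD) in a bounded planar domain $D$. We address two questions about the way in which the drift $\mu$ determines $g$. The first is how far $g$ can be from the Gibbs density obtained by discarding the rotational part of $\mu$. The second is whether $g$ exists at all when no regularity is asked of the boundary.

Both questions come from the model of animal movement of \citet{cfmp}. There $D$ is the home range, the level sets of $g$ are the core areas, and $\mu$ is any Lipschitz field. If $\mu=\nabla U$, then $g$ is proportional to $e^{2U}$ whatever the shape of $D$. The core areas can then be read off the drift. Conversely, the drift can be estimated by $\frac12\nabla\log\hat g_n$, with $\hat g_n$ a density estimator, as those authors do for the track of an elephant.

For other drifts there is in general no formula for $g$. The usual elliptic estimates have constants that degenerate when the domain has narrow passages, long corridors or small obstacles. Even the existence of $g$ is obtained in that paper under a smoothness assumption, which rules out the trap domains of \citet{bcm}.

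Our main result is that in the plane the Gibbs formula survives for every drift, with an explicit error. If $D$ has no holes and $\nabla U$ is the $L^2$ projection of $\mu$ on gradient fields, then
\begin{equation}\label{intro}
\Big|\log\frac{g(y)}{g(x)}-2\big(U(y)-U(x)\big)\Big|\le\frac2\pi\int_D\|\mu\|^2\qquad\text{for all }x,y\in D.
\end{equation}
The constant is optimal in every smooth domain of this kind. Holes add one term, again with an optimal constant. Since the constants do not involve the boundary, we can pass to arbitrary finitely connected domains and obtain a necessary and sufficient condition for a stationary density to exist.

For a weak drift, $2U$ is the first order term in McLennan's expansion of $\log g$. \citet{mn10} justify that expansion for finite chains and for diffusions on a torus, without an explicit remainder. Inequality \eqref{intro} bounds the remainder sharply, at any distance from equilibrium. For finite chains, \citet{mn13} bound ratios of stationary probabilities by the extreme values of the work done along self-avoiding paths. Our term for the holes is akin to their bound. Decompositions of the drift that are weighted by the invariant density itself are studied by \citet{lt}.

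In non-smooth domains, stationary laws have been computed for a constant drift, which is a gradient, by \citet{bcp}. Oblique reflection without drift is treated through conformal maps by \citet{hls} and \citet{bcmr}, and the latter give an example with no stationary probability. We know of no earlier exact criterion for general non-gradient drifts in such domains.

The estimate belongs to the family that starts with the inequality of \citet{wente} for Jacobians. \citet{riviere} used that inequality to solve equations like \eqref{stream} below in a disc, for small antisymmetric matrix coefficients. \citet{le} applied this method to local regularity for planar equations with drift, also under a smallness condition. The optimal constant in Wente's inequality is due to \citet{baraket} and \citet{topping}. We borrow Topping's idea of applying the isoperimetric inequality on the level curves of a Green function.

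Two further ideas are needed. The first is that $g$ and the stream function of the stationary flux form a map into the hyperbolic plane whose energy is exactly $4\int_D\|\mu\|^2$. This removes the need for smallness. The second deals with the boundary. Wente's inequality is false in general under Neumann conditions \citep{dp,hirsch}, and in our setting the level curves that run from one hole to another are the obstacle. We replace the level curves by another family of curves, selected with Brouwer's theorem.

\subsection{Roadmap}
Section \ref{setup} defines the process and the quantities in the estimate. Section \ref{results} states the inequality (Theorem \ref{main}), its optimality (Theorem \ref{sharp}) and the existence criterion (Theorem \ref{rough}), together with their consequences. Section \ref{examples} works out two examples. The three theorems are proved in Appendices A, B and C respectively.

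\section{The process and the potential of its drift}\label{setup}

\subsection{Notation}
We identify $\R^2$ with $\mathbb C$, and write $\ip\cdot\cdot$ and $\|\cdot\|$ for the Euclidean product and norm. We put $(a_1,a_2)^\perp=(-a_2,a_1)$, $\nabla^\perp h=(\nabla h)^\perp$ and $\curl\mu=\partial_1\mu_2-\partial_2\mu_1$. Integrals over planar sets are taken with respect to area. The oscillation $\osc h$ is the essential supremum of $h$ minus its essential infimum, and $G_h(\lambda)=\{h>\lambda\}$. The inner unit normal is $\normal$.

A bounded domain $D$ \emph{has $k$ holes} if its complement has exactly $k$ bounded components, none of them a single point. By Koebe's theorem there is then a conformal map $f\colon\Omega\to D$, where $\Omega$ is a bounded domain whose boundary consists of disjoint circles $\Gamma_0,\dots,\Gamma_k$. If $\partial D$ is $C^2$, then $f$ extends to a $C^1$ diffeomorphism of the closures \citep[Chapter 3]{pomm}.

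For $S\subset\{0,\dots,k\}$, let $\omega_S$ be the harmonic function on $\Omega$ equal to $1$ on the circles $\Gamma_i$ with $i\in S$ and to $0$ on the others. We write $\omega_i=\omega_{\{i\}}$, and use the same symbols for the functions $\omega_S\circ f^{-1}$ on $D$.

\subsection{Smooth domains}
If $\partial D$ is $C^2$ and $\mu$ is Lipschitz, the RBMD is the solution of
\[
dX_t=dB_t+\mu(X_t)\,dt+\normal(X_t)\,d\xi_t,
\]
where $B$ is a planar Brownian motion and $\xi$ is the boundary local time. Its stationary density is the unique probability density $g\in H^1(D)$ such that
\begin{equation}\label{fp}
\int_D\ip{\nabla g-2g\mu}{\nabla\zeta}=0\qquad\text{for all }\zeta\in H^1(D).
\end{equation}
It belongs to $C^1(\overline D)$ and is strictly positive on $\overline D$. For these standard facts see \citet{dv} and \citet{lieb}.

\subsection{Arbitrary domains}\label{forms}
Now let $D$ be any bounded domain and $\mu$ a bounded measurable field. The form
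\[
\mathcal E(\varphi,\zeta)=\frac12\int_D\ip{\nabla\varphi}{\nabla\zeta}-\int_D\ip{\mu}{\nabla\varphi}\,\zeta,\qquad\varphi,\zeta\in H^1(D),
\]
generates a strongly continuous semigroup $P_t$ on $L^2(D)$. This semigroup is positive and irreducible, and $P_t1=1$ \citep[Chapter 4]{ouh}. In the smooth case it is the transition semigroup of $X$, and in general we take it as the definition of the RBMD. For $\mu=0$ this is the usual definition of reflected Brownian motion in a non-smooth domain.

\begin{definition}
A \emph{stationary density} is a probability density $g$ on $D$ such that $\int_DgP_t\varphi=\int_Dg\varphi$ for all $t>0$ and all bounded measurable $\varphi$.
\end{definition}

\subsection{Potential and circulation}
\begin{definition}
The \emph{potential} of $\mu$ is the function $U$, unique up to a constant, that minimizes $\int_D\|\mu-\nabla U\|^2$ over $H^1_{\rm loc}(D)$. If $D$ has $k$ holes, the \emph{circulation} of $\mu$ is
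\[
\kappa=\max_S\Big|\int_D\ip{\mu}{\nabla^\perp\omega_S}\Big|,
\]
and we put
\[
\Lambda=\frac2\pi\int_D\|\mu\|^2+2k\kappa.
\]
\end{definition}

\begin{remark}
In the smooth case $U\in C^1(\overline D)$ solves $\Delta U=\operatorname{div}\mu$ with $\partial_\normal U=\ip\mu\normal$. If moreover $\curl\mu=0$ in $D$, then $\kappa$ is the largest integral of $\mu$ along a Jordan curve in $D$. If $\mu$ is Lipschitz on $\R^2$, extend $\omega_S$ by constants and integrate by parts. This gives $\kappa\le\int_{\widehat D}|\curl\mu|$, where $\widehat D$ is $D$ with its holes filled in.
\end{remark}

\section{The stationary density and its level sets}\label{results}

\subsection{The Gibbs approximation}

\begin{theorem}\label{main}
Let $D\subset\R^2$ be a bounded domain with $C^2$ boundary and $k\ge0$ holes, and let $\mu$ be Lipschitz. Then
\begin{equation}\label{ineq}
\osc(\log g-2U)\le\Lambda=\frac2\pi\int_D\|\mu\|^2+2k\kappa.
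\end{equation}
\end{theorem}

Neither constant can be lowered, even at the price of raising the other.

\begin{theorem}\label{sharp}
\begin{itemize}
\item[i)] In every bounded simply connected domain with $C^2$ boundary, the supremum of $\osc(\log g-2U)/\int_D\|\mu\|^2$ over non-zero smooth drifts is $2/\pi$.
\item[ii)] For every $k\ge1$ and $\eps>0$ there are a smooth domain with $k$ holes and a smooth drift such that $\kappa\ge1$, $\int_D\|\mu\|^2\le\eps$ and $\osc(\log g-2U)\ge(2k-\eps)\kappa$.
\end{itemize}
\end{theorem}

\begin{remark}
Inequality \eqref{intro} has no analogue in dimension $d\ge3$. Replacing $D$ by $rD$ and $\mu$ by $r^{-1}\mu(\cdot/r)$ preserves the oscillation and multiplies $\int_D\|\mu\|^2$ by $r^{d-2}$, which tends to zero with $r$.
\end{remark}

\subsection{Core areas and the plug-in rule}

The next result compares the core areas with the level sets of the potential. It also describes the target $\frac12\nabla\log g$ of the plug-in estimator when the drift is not a gradient.

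\begin{corollary}\label{core}
Under the hypotheses of Theorem \ref{main}, let $g_U=e^{2U}/\int_De^{2U}$. Then $e^{-\Lambda}\le g/g_U\le e^\Lambda$, and so
\[
G_{g_U}(e^{\Lambda}\lambda)\subset G_g(\lambda)\subset G_{g_U}(e^{-\Lambda}\lambda)\qquad\text{for all }\lambda>0.
\]
Moreover,
\begin{equation}\label{plug}
\int_D\big\|\tfrac12\nabla\log g-\nabla U\big\|^2\le\frac\Lambda4\int_D\|\mu\|^2.
\end{equation}
\end{corollary}

For instance, suppose that $\|\mu\|\le1$ and that $D$ is a simply connected system of corridors of small total area. Then $g/g_U$ is uniformly close to $1$, however long and branched the corridors are, although $g$ itself may vary by an arbitrarily large factor.

\subsection{Existence without boundary regularity}

\begin{theorem}\label{rough}
Let $D\subset\R^2$ be any bounded domain with $k<\infty$ holes, and let $\mu$ be bounded and measurable. The RBMD has a stationary density if and only if
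\begin{equation}\label{crit}
\int_De^{2U}<\infty.
\end{equation}
In that case the stationary density is unique and satisfies \eqref{ineq}.
\end{theorem}

If there are no holes and the drift is Lipschitz, no differential equation has to be solved. Denote by $[x,y]$ the hyperbolic geodesic of $D$ from $x$ to $y$. This is the image under a Riemann map of an arc of a circle or line orthogonal to the unit circle. Let
\[
\mathcal W(x,y)=\int_{[x,y]}\ip\mu{dz}
\]
be the work done by the drift along it.

\begin{corollary}\label{work}
Let $D$ be any bounded simply connected domain, let $x_0\in D$, and let $\mu$ be Lipschitz. A stationary density exists if and only if $\int_De^{2\mathcal W(x_0,x)}dx<\infty$. In that case, for almost all $x,y$,
\[
\Big|\log\frac{g(y)}{g(x)}-2\mathcal W(x,y)\Big|\le\frac2\pi\int_D\|\mu\|^2+\int_D|\curl\mu|.
\]
\end{corollary}

\begin{remark}\label{gh}
By the Gehring--Hayman theorem \citep[Chapter 4]{pomm}, the length of $[x,y]$ is at most a universal constant times the length of any curve joining $x$ to $y$ in $D$. So if the inner diameter of $D$ is finite, then $g$ exists and is bounded above and away from zero. No non-trap condition is involved.
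\end{remark}

\section{Examples}\label{examples}

\subsection{A spiral}
Add a rotation to the drift $-z$ used in the simulations of \citet{cfmp}, and let the process move in a spiral corridor:
\[
\mu(z)=-z+az^\perp,\qquad D=\{re^{it}\colon t>0,\ 1+e^{-t-\pi}<r<1+e^{-t}\}.
\]
This domain is bounded and simply connected, and $t$ is a smooth function on it. We have
\[
\ip\mu{dz}=-d(r^2/2)+a\,dt+a(r^2-1)\,dt,\qquad 0<r^2-1\le3e^{-t}.
\]
Any two points of $\{n\le t\le n+1\}$ can be joined in $D$ by a curve whose length is bounded independently of $n$. Apply the Gehring--Hayman theorem between the first and the last visit of a geodesic to this set. It follows that the length of the geodesic inside the set is uniformly bounded. Summing over $n$ gives $\mathcal W(x_0,x)=a\,t(x)+O(1)$.

The area of $\{n\le t\le n+1\}$ is of order $e^{-n}$. By Corollary \ref{work}, \emph{a stationary density exists if and only if $a<1/2$}, and it is then comparable to $e^{2at}$.

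\subsection{A chain of rings}\label{rings}
Write $z=e^{s+it}$. Fix $k\ge1$, $m>0$, $0<\delta<1$ and $0=s_0<s_1<\dots<s_k$, and put $t_l=l(2\pi-4\delta)$. Start from the annulus $0<s<s_k$. For $1\le l<k$, remove the circle $s=s_l$ except for the gate $|t-t_l|<\delta$ (mod $2\pi$). The resulting domain $D$ has $k$ holes.

Let $\beta\ge0$ be smooth and $2\pi$-periodic, with mean $m$ and with support contained in $(\delta,3\delta)+2\pi\mathbb Z$. In the $l$th ring $s_{l-1}<s<s_l$, define
\[
g=\frac1{1+\beta(t-t_l)},\qquad 2\mu=\nabla\log g-\frac{\nabla t}g.
\]
Since $g=1$ near the closure of each gate, $g$ and $\mu$ are smooth and bounded in $D$. Integrating over circles shows that $\nabla t=\nabla^\perp s$ is orthogonal to every square integrable gradient. Thus \eqref{fp} holds, that is, $\mathcal E(\cdot,g)=0$, and a multiple of $g$ is a stationary density.

In the $l$th ring let $u$ be a primitive in $t$ of $m-\beta(t-t_l)$. It is periodic, and we choose the additive constants so that $u$ matches across the gates. Then
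\[
2\mu=\nabla(\log g+u)-(1+m)\nabla^\perp s,
\]
so that $u=2U-\log g$. In the $l$th ring, $u$ grows by $m(2\pi-4\delta)$ between the angles $t_{l-1}$ and $t_l$. The flux of $\nabla s$ is $\pm2\pi$ through the two boundary circles and $0$ through each slit. Therefore
\begin{equation}\label{ringeq}
\osc u\ge km(2\pi-4\delta),\qquad\kappa=\pi(1+m),\qquad\int_D\|\mu\|^2=C_\beta\,s_k,
\end{equation}
where $C_\beta$ depends only on $\beta$.

The same construction can be made in the annulus $0<s<1$ with infinitely many rings, taking $s_l=l/(l+1)$. The drift is still bounded, and a multiple of $g$ is still a stationary density. But $U$ grows linearly with $l$, while the $l$th ring has area of order $l^{-2}$, so \eqref{crit} fails. Hence Theorem \ref{rough} does not extend to infinitely many holes.

\section{Appendix A}

This appendix proves Theorem \ref{main} and Corollary \ref{core}.

\medskip\noindent\textit{The stream function.}
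By \eqref{fp}, the field $2g\mu-\nabla g$, extended by zero, is divergence free in $\R^2$. So there is $\psi\in C^1(\overline D)$, equal to a constant $c_i$ on the $i$th boundary component, such that
\begin{equation}\label{stream}
2g\mu-\nabla g=\nabla^\perp\psi.
\end{equation}
Put
\[
j=\frac{\nabla^\perp\psi}g,\qquad\Phi=\frac{\|\nabla g\|^2+\|\nabla\psi\|^2}{g^2},\qquad u=2U-\log g.
\]
Then $2\mu=\nabla\log g+j$. Taking $\zeta=1/g$ in \eqref{fp} shows that these two summands are orthogonal in $L^2(D)$. Also, $\mu-\nabla U$ and $\nabla^\perp\omega_S$ are orthogonal to gradients. Hence, for all $S$ and all $\zeta\in H^1$,
\begin{equation}\label{three}
\int\Phi=4\int_D\|\mu\|^2,\qquad\Big|\int\ip j{\nabla^\perp\omega_S}\Big|\le2\kappa,\qquad\int\ip{\nabla u-j}{\nabla\zeta}=0.
\end{equation}
The three left-hand sides are unchanged if $g,\psi,u,\zeta$ are composed with $f$. We may therefore work on the circle domain $\Omega$, with $g,\psi,u\in C^1(\overline\Omega)$.

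Fix distinct points $x,y\in\Omega$. Let $N$ solve $-\Delta N=\delta_y-\delta_x$ with $\partial_\normal N=0$. Since $\nabla u-j$ is bounded, the last identity in \eqref{three} extends by density to $\zeta=N\in W^{1,1}(\Omega)$. This gives
\begin{equation}\label{rep}
u(y)-u(x)=\int_\Omega\ip{\nabla u}{\nabla N}=\int_\Omega\ip j{\nabla N}=-\int_\Omega\frac{\ip{\nabla\psi}{\nabla^\perp N}}g.
\end{equation}
We shall estimate this integral curve by curve, using the following form of the isoperimetric inequality.

\begin{lemma}\label{iso}
Let $p,q\in C^1[0,T]$ with $q>0$ and $p(T)\ge p(0)$. Then
\[
\int_0^T\frac{p'}q\,dt\ge-\frac{\ell^2}{2\pi},\qquad\text{where }\ \ell=\int_0^T\frac{\sqrt{p'^2+q'^2}}q\,dt.
\]
\end{lemma}

\begin{proof}
The number $\ell$ is the length of the curve $(p,q)$ in the hyperbolic half-plane $\{q>0\}$, whose area form is $d(dp/q)$. In that plane a Jordan curve of length $L$ encloses an area of at most $L^2/4\pi$ \citep{oss}. By Stokes' theorem,
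\begin{equation}\label{closed}
\Big|\oint\frac{dp}q\Big|\le\frac{L^2}{4\pi}.
\end{equation}
A closed polygon in general position splits into Jordan curves whose lengths add up to its own, so it also satisfies \eqref{closed}. By approximation, so does every closed piecewise $C^1$ curve.

Replace $p'$ by $\alpha(p')^+-(p')^-$, with $\alpha\in[0,1]$ chosen so that the integral of this function is zero. Neither $\ell$ nor $\int p'/q$ increases, so we may assume that $p(T)=p(0)$. Now follow the curve, and return along its mirror image in the line $p=p(0)$. The closed curve so obtained has length $2\ell$, and $\oint dp/q=2\int_0^Tp'/q$. The lemma follows from \eqref{closed}.
\end{proof}

\noindent\textit{A family of flows.}
For $\theta\in\R^{k+1}$ consider the field
\[
F_\theta=\nabla^\perp N+\sum_{i=0}^k\theta_i\nabla\omega_i.
\]
It is smooth on $\overline\Omega\setminus\{x,y\}$, has zero divergence and zero curl there, and is normal to $\partial\Omega$. Its zeros are isolated, because its complex conjugate is holomorphic. Near $y$ it has the form $\nabla^\perp(h-\frac1{2\pi}\log\|z-y\|)$ with $h$ harmonic. So a punctured neighbourhood of $y$ is filled by periodic orbits of $\dot z=F_\theta(z)$, and the same holds at $x$.

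Call an orbit a \emph{loop} if it is periodic and not constant. Call it a \emph{crosscut} if it runs through $\Omega$ from $\partial\Omega$ to $\partial\Omega$ in finite time. The field does not vanish at the ends of a crosscut, so a crosscut meets the boundary transversally. For a crosscut, or for one period of a loop, put
\[
I(\sigma)=\int_\sigma\ip{F_\theta}{dz}=\int_\sigma\|F_\theta\|^2dt>0.
\]
The closed form $\ip{F_\theta}{dz}$ vanishes along each $\Gamma_i$, and has periods $1$ and $-1$ around $x$ and $y$. Consequently,
\begin{equation}\label{jordan}
\oint_\gamma\ip{F_\theta}{dz}\in\{-1,0,1\}
\end{equation}
for every piecewise smooth Jordan curve $\gamma$ in $\overline\Omega\setminus\{x,y\}$. In particular $I(\sigma)=1$ for every loop.

\begin{lemma}\label{flow}
Let $h\in L^1(\Omega)$ be continuous on $\overline\Omega\setminus\{x,y\}$. If $\int_\sigma h\,dt\ge0$ for every loop and every crosscut $\sigma$ of $F_\theta$, then $\int_\Omega h\ge0$.
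\end{lemma}

\begin{proof}
The flow preserves area. By Poincar\'e's theorem, almost every point whose orbit stays in $\Omega$ for all positive times is recurrent. In the plane a recurrent point is fixed or periodic, by the Poincar\'e--Bendixson argument. The same holds for negative times. Hence almost every point of $\Omega$ lies on a loop or on a crosscut.

Parametrize the union of the crosscuts by the starting point and the time. The area element is then $\ip{F_\theta}\normal\,ds\,dt$, with the first factor evaluated at the starting point. So the integral of $h$ over this set is non-negative. On the union of the loops, Birkhoff's theorem shows that $h$ has the same integral as its time average, and this average is non-negative.
\end{proof}

The next lemma is the main step when there are holes.

\begin{lemma}\label{select}
There is $\theta$ such that every crosscut $\sigma$ of $F_\theta$, going from $\Gamma_i$ to $\Gamma_l$ say, satisfies $I(\sigma)\le1$ and $c_l\ge c_i$.
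\end{lemma}

\begin{proof}
Call a crosscut \emph{bad} if $I(\sigma)>1$ or $c_l<c_i$. For each $\theta$, form a directed graph on $\{0,\dots,k\}$ with an edge $i\to l$ whenever a bad crosscut goes from $\Gamma_i$ to $\Gamma_l$.

\emph{This graph has no directed cycle}, not even one of length one. Suppose that $\sigma_1,\dots,\sigma_r$ are bad crosscuts forming a cycle through distinct circles. They are distinct orbits, hence disjoint. Join the end of each to the start of the next by an arc of the circle that contains both points. The result is a Jordan curve, so \eqref{jordan} gives $\sum_pI(\sigma_p)=1$. Then $I(\sigma_p)\le1$ for every $p$, and so the constants $c_i$ decrease strictly along each edge of the cycle. This is impossible.

Let $O_{il}$ be the set of $\theta$ for which the edge $i\to l$ is present. It is open, because by transversality a crosscut persists under small changes of $\theta$, and $I$ varies continuously. Choose continuous functions $a_{il}\ge0$ that are positive exactly on $O_{il}$, and put
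\[
V_i(\theta)=\sum_l\big(a_{li}(\theta)-a_{il}(\theta)\big),\qquad\text{so that }\ \sum_iV_i=0.
\]
An acyclic graph with at least one edge has a vertex with an incoming edge and no outgoing edge, and $V_i>0$ at such a vertex. It therefore suffices to find a zero of $V=(V_0,\dots,V_k)$. For $k=0$ there is nothing more to prove.

For $k\ge1$, let $\Sigma=\{\theta\colon\theta_i\ge0,\ \sum_i\theta_i=R\}$. By Hopf's lemma there is $\eta>0$ such that $\partial_\normal\omega_l\ge\eta$ on $\Gamma_i$ whenever $l\ne i$. Take $R>\eta^{-1}\max_{\partial\Omega}\|\nabla N\|$. If $\theta\in\Sigma$ and $\theta_i=0$, then $\ip{F_\theta}\normal>0$ on $\Gamma_i$. No crosscut can then end on $\Gamma_i$, and so $V_i(\theta)\le0$.

By Brouwer's theorem, the map sending $\theta\in\Sigma$ to the point of $\Sigma$ nearest to $\theta-V(\theta)$ has a fixed point $\theta$. It satisfies $\ip{V(\theta)}{\theta'-\theta}\ge0$ for all $\theta'\in\Sigma$. Hence $V_i(\theta)=\min_lV_l(\theta)\le0$ whenever $\theta_i>0$. All the coordinates of $V(\theta)$ are thus non-positive. Their sum is zero, so $V(\theta)=0$.
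\end{proof}

\begin{lemma}\label{gap}
For $\theta$ as in Lemma \ref{select}, there are sets $S_1,\dots,S_k$ and numbers $d_1,\dots,d_k\in[0,1]$ such that $F_\theta=\nabla^\perp N+\sum_{p=1}^kd_p\nabla\omega_{S_p}$.
\end{lemma}

\begin{proof}
Relabel the circles so that $\theta_0\le\dots\le\theta_k$. Since $\sum_i\omega_i=1$, the formula holds with $S_p=\{p,\dots,k\}$ and $d_p=\theta_p-\theta_{p-1}\ge0$. It remains to prove that $d_p\le1$.

Write $\omega=\omega_{S_p}$, $C=\int_\Omega\|\nabla\omega\|^2>0$ and $b_i=-\int_{\Gamma_i}\partial_\normal\omega\,ds$. By the maximum principle, $b_i\ge0$ for $i\ge p$ and $b_i\le0$ for $i<p$. By Green's formula, $\sum_{i\ge p}b_i=-\sum_{i<p}b_i=C$. Since $\nabla^\perp\omega$ is divergence free and tangent to the boundary, $\int_\Omega\ip{\nabla^\perp N}{\nabla\omega}=0$. Therefore
\[
\int_\Omega\ip{F_\theta}{\nabla\omega}=\sum_i\theta_ib_i\ge d_pC.
\]
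On the other hand, the increment $\nu$ of $\omega$ along a loop or a crosscut $\sigma$ is $-1$, $0$ or $1$. By the Cauchy--Schwarz inequality,
\[
\int_\sigma\ip{F_\theta}{\nabla\omega}\,dt=\nu\le\nu^2\le I(\sigma)\int_\sigma\|\nabla\omega\|^2dt\le\int_\sigma\|\nabla\omega\|^2dt.
\]
Lemma \ref{flow} now gives $\int_\Omega\ip{F_\theta}{\nabla\omega}\le C$, and so $d_p\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\theta$ from Lemma \ref{select}, and let $\sigma$ be a loop or a crosscut of $F=F_\theta$. Then $I(\sigma)\le1$, and the total increment of $\psi$ along $\sigma$ is non-negative. Apply Lemma \ref{iso} with $(p,q)=(\psi,g)$ evaluated along $\sigma$. The length satisfies
\[
\ell^2\le\Big(\int_\sigma\sqrt\Phi\,\|F\|\,dt\Big)^2\le I(\sigma)\int_\sigma\Phi\,dt\le\int_\sigma\Phi\,dt.
\]
Hence $h=\ip{\nabla\psi}F/g+\Phi/2\pi$ has a non-negative integral along $\sigma$. By Lemmas \ref{flow} and \ref{gap} and by \eqref{rep},
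\[
0\le\int_\Omega h=-\big(u(y)-u(x)\big)+\sum_{p=1}^kd_p\int_\Omega\ip j{\nabla^\perp\omega_{S_p}}+\frac1{2\pi}\int_\Omega\Phi.
\]
By \eqref{three}, $u(y)-u(x)\le2k\kappa+\frac2\pi\int_D\|\mu\|^2$. Since $x$ and $y$ are arbitrary, this is \eqref{ineq}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{core}]
Both $g$ and $g_U$ are continuous probability densities, so $\log(g/g_U)$ vanishes somewhere. Its oscillation is at most $\Lambda$, which proves the first claim.

For \eqref{plug}, normalize $U$ so that $|u|\le\Lambda/2$. Take $\zeta=u$ in \eqref{three}, and then $\zeta=u/g$ in \eqref{fp}. We obtain
\[
\int_D\|\nabla u\|^2=\int_D\ip j{\nabla u}=\int_Du\,\ip j{\nabla\log g}\le\frac\Lambda4\int_D\Phi=\Lambda\int_D\|\mu\|^2.
\]
This is \eqref{plug}, because $\nabla U-\frac12\nabla\log g=\frac12\nabla u$.
\end{proof}

\section{Appendix B}

\begin{proof}[Proof of Theorem \ref{sharp}]
i) Let $s+it$ map $D$ conformally onto the strip $\R\times(0,\pi)$. For $T>0$ put $\zeta=\max(-T,\min(s,T))$, a function with bounded gradient in $D$. For $u\in C^1(\overline D)$, conformal invariance gives
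\begin{equation}\label{test}
\int_D\ip{\nabla u}{\nabla\zeta}=\int_0^\pi\big(u(T,t)-u(-T,t)\big)\,dt\le\pi\osc u.
\end{equation}
Given $a\in C^\infty(\R^2)$ and a non-zero $\phi\in C_c^\infty(D)$, define
\[
2\mu=\eps\nabla a+\eps e^{-\eps a}\nabla^\perp\phi.
\]
By \eqref{fp}, $g$ is proportional to $e^{\eps a}$, and $j=\eps e^{-\eps a}\nabla^\perp\phi$. Apply \eqref{test} to $u=2U-\log g$. By \eqref{three} we may replace $\nabla u$ by $j$ on the left. Since $\int_D\ip{\nabla^\perp\phi}{\nabla\zeta}=0$, expanding in $\eps$ gives
\[
\liminf_{\eps\to0}\frac{\osc u}{\int_D\|\mu\|^2}\ge Q(a,\phi):=-\frac4\pi\,\frac{\int_Da\,\ip{\nabla^\perp\phi}{\nabla\zeta}}{\int_D(\|\nabla a\|^2+\|\nabla\phi\|^2)}.
\]
The quotient $Q$ is continuous on $H^1(D)\times(H_0^1(D)\setminus\{0\})$. By density, the supremum in the statement is at least $Q(a,\phi)$ for every pair in this set. Take $a=\chi(s)\cos t$ and $\phi=\chi(s)\sin t$, with $0\ne\chi\in C_c^\infty(-T,T)$. Computing in the strip,
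\[
Q(a,\phi)=\frac2\pi\,\frac{\int\chi^2}{\int(\chi^2+\chi'^2)}.
\]
This tends to $2/\pi$ when $\chi$ is dilated and $T\to\infty$. The opposite inequality is Theorem \ref{main}.

ii) In \eqref{ringeq} take $m$ large and $\delta$ small, and then $s_k$ small. This gives the three inequalities in the slit domain of Section \ref{rings}.

To obtain a smooth domain, use the conformal map $f\colon\Omega\to D$. The harmonic function $s\circ f$ is constant on each boundary circle, so it extends harmonically across $\partial\Omega$. Hence the local branches of its conjugate $t\circ f$ are smooth up to the boundary. So is $g\circ f$, because $g=1$ near the ends of the slits. The drift $\tilde\mu$ defined by
\[
2\tilde\mu=\nabla\log(g\circ f)-\frac{\nabla^\perp(s\circ f)}{g\circ f}
\]
is therefore smooth on $\overline\Omega$. Its stationary density is proportional to $g\circ f$ and its potential is $U\circ f$. The three quantities in \eqref{ringeq} are unchanged.
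\end{proof}

\section{Appendix C}

For $\lambda>\|\mu\|_\infty^2$ let $R_\lambda=\lambda\int_0^\infty e^{-\lambda t}P_t\,dt$. Then $w=R_\lambda\varphi$ is the unique solution in $H^1(D)$ of the coercive problem
\begin{equation}\label{res}
\lambda\int_Dw\zeta+\mathcal E(w,\zeta)=\lambda\int_D\varphi\zeta\qquad\text{for all }\zeta\in H^1(D).
\end{equation}
By Section \ref{forms}, $R_\lambda1=1$, and $R_\lambda\varphi>0$ almost everywhere if $\varphi\ge0$ is not null. Extend the adjoint $R_\lambda^*$ to non-negative measurable functions by monotone convergence. It preserves integrals.

Call $h\ge0$ \emph{subinvariant} if $R_\lambda^*h\le h$ for all $\lambda>\|\mu\|_\infty^2$, and \emph{invariant} if equality holds. By uniqueness of Laplace transforms, a probability density is invariant exactly when it is stationary.

\begin{lemma}\label{sub}
Under the hypotheses of Theorem \ref{rough}, there is a function $v$, finite almost everywhere, such that $e^v$ is subinvariant and $\osc(v-2U)\le\Lambda$.
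\end{lemma}

\begin{proof}
Let $\Omega_n=\{z\in\Omega\colon d(z,\partial\Omega)>1/n\}$ and $D_n=f(\Omega_n)$. For large $n$ these are smooth domains with $k$ holes, and they increase to $D$. Choose smooth fields $\mu_n\to\mu$ in $L^2(D)$ with $\|\mu_n\|_\infty\le\|\mu\|_\infty$. We give the index $n$ to the objects attached to $(D_n,\mu_n)$.

Extend $\omega_S^n$ to $\Omega$ by its boundary values. These functions converge uniformly to $\omega_S$ by the maximum principle. Their Dirichlet integrals are non-increasing in $n$ by Dirichlet's principle. So their gradients converge weakly in $L^2$, and it follows that $\Lambda_n\to\Lambda$.

Let $v_n$ be $\log g_n$ plus a constant, and normalize $v_n$ and $U_n$ to have mean zero on a fixed small disc. Their gradients are bounded in $L^2(D_n)$, by \eqref{three} and by the definition of the potential. Along a subsequence, they converge almost everywhere, and weakly in every $H^1(D_m)$, to functions $v$ and $U'$. Moreover $\mathbb I_{D_n}\nabla U_n\to\nabla U'$ weakly in $L^2(D)$. For any $\zeta$ with $\nabla\zeta\in L^2(D)$ we can pass to the limit in
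\[
\int_{D_n}\ip{\nabla U_n-\mu_n}{\nabla\zeta}=0.
\]
Hence $U'-U$ is constant, and Theorem \ref{main} gives $\osc(v-2U)\le\Lambda$.

Let $\varphi\ge0$ be bounded, and put $w_n=R_\lambda^n(\varphi|_{D_n})\ge0$. By coercivity, the norms of $w_n$ in $H^1(D_n)$ are bounded. As above, a further subsequence converges almost everywhere to some $w\in H^1(D)$, with $\mathbb I_{D_n}w_n$ and $\mathbb I_{D_n}\nabla w_n$ converging weakly. The limit solves \eqref{res}, so $w=R_\lambda\varphi$. Stationarity in $D_n$ gives
\[
\int_{D_n}e^{v_n}w_n=\int_{D_n}e^{v_n}\varphi.
\]
Suppose that $\varphi$ vanishes outside $A_m=D_m\cap\{\sup_{n\ge m}v_n\le m\}$, the supremum being taken along the first subsequence. Use Fatou's lemma on the left and dominated convergence on the right. This yields $\int_De^vR_\lambda\varphi\le\int_De^v\varphi$. Thus $R_\lambda^*e^v\le e^v$ almost everywhere on $A_m$, and these sets exhaust $D$ up to a null set.
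\end{proof}

\begin{proof}[Proof of Theorem \ref{rough}]
Let $h=e^v$ be given by Lemma \ref{sub}. It is integrable if and only if \eqref{crit} holds. An integrable subinvariant function is invariant, because $R_\lambda^*$ preserves integrals. So under \eqref{crit} a multiple of $h$ is a stationary density, and it satisfies \eqref{ineq}.

Conversely, let $g$ be any stationary density. An invariant function $\rho\ge0$ is either null or positive almost everywhere. Indeed, if it is not null, then $\int_A\rho=\int_D\rho\,R_\lambda\mathbb I_A>0$ for every set $A$ of positive area. In particular $g>0$ almost everywhere.

For $c>0$, the function $\min(h,cg)$ is subinvariant and integrable, hence invariant. So is $(cg-h)^+=cg-\min(h,cg)$. Therefore, for every $c$, the set $\{h/g<c\}$ is either null or of full measure. This means that $h/g$ is constant. Hence \eqref{crit} holds and $g$ is unique.
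\end{proof}

\begin{proof}[Proof of Corollary \ref{work}]
By Theorem \ref{rough} it is enough to show that
\begin{equation}\label{geo}
\big|\mathcal W(x,y)-\big(U(y)-U(x)\big)\big|\le\frac12\int_D|\curl\mu|.
\end{equation}
In the disc, a square integrable field orthogonal to all gradients has the form $\nabla^\perp\phi$ with $\phi\in H_0^1$. By conformal invariance the same is true in $D$. Thus $\mu-\nabla U=\nabla^\perp\phi$, with $\phi\in H^1_0(D)$ and $\Delta\phi=\curl\mu$. In terms of the Dirichlet Green function $K$ of $D$,
\[
\phi(z)=-\int_DK(z,w)\curl\mu(w)\,dw.
\]
Since $\curl\mu$ is bounded, $\phi$ and $U$ are $C^1$ in $D$, and we may differentiate under the integral. By Fubini's theorem, the left-hand side of \eqref{geo} is at most
\[
\int_D|\curl\mu(w)|\,\Big|\int_{[x,y]}\ip{\nabla_z^\perp K(z,w)}{dz}\Big|\,dw.
\]
For $w\notin[x,y]$, map $D$ conformally onto the unit disc, sending $w$ to $0$. Then $K$ becomes $-\frac1{2\pi}\log\|z\|$. The inner integral is therefore, up to sign, $1/2\pi$ times the change of $\arg z$ along a geodesic arc that avoids the origin. Such an arc lies in a half-disc, so this change is at most $\pi$ in absolute value. This proves \eqref{geo}.
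\end{proof}

\end{document}
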